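# Time Consistency without Rectangularity: Exactly When Conditioning a Set of Probabilities Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose beliefs are a set $\mathcal P$ of probability distributions can apply the minimax criterion before making an observation, or after conditioning on it. Grünwald and Halpern showed that *rectangularity* of $\mathcal P$ is sufficient, but not necessary, for the two procedures to be consistent. We give necessary and sufficient conditions for both of their notions of time consistency, for every closed set of distributions on a finite space. Rectangularity requires $\mathcal P$ to contain all combinations of its conditional distributions. We show that only certain *ordered* combinations matter. When the distribution of the observation is known, weak time consistency holds for all decision problems exactly when $\mathcal P$ contains these combinations. We also refute the conjecture that weak time consistency is equivalent to dynamic consistency, show that time consistency is coNP-hard to decide, and prove that conditioning is sharply calibrated under a condition weaker than rectangularity.

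## 1. Introduction

Consider an agent who will observe a random variable $X$ and then take an action whose loss depends on another random variable $Y$. She knows only that the joint distribution lies in a set $\mathcal P$, and she wants to minimize her worst-case expected loss. She can choose a whole decision rule in advance. Alternatively, she can wait for the observation, condition each member of $\mathcal P$ on it, and then choose an action.

Grünwald and Halpern (2011), henceforth GH, call her problem *time consistent* if the two procedures yield the same rules. They call it *weakly time consistent* if each rule obtained by conditioning is also optimal in advance. Their main theorem (Theorem 4.4) says that the rectangularity condition of Epstein and Schneider (2003) implies weak time consistency. If every distribution in $\mathcal P$ gives every observation positive probability, it implies time consistency. They also show that the converse fails. This leaves three questions:

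1. Exactly which sets $\mathcal P$ are time consistent, or weakly time consistent?
2. Is weak time consistency equivalent to *dynamic consistency*, as GH conjecture?
3. Can these sets be recognized efficiently, and does conditioning them remain calibrated?

**1.1 Ordered Profiles and Time Consistency** A *profile* selects, for each observation $x$, one of the possible distributions of $Y$ given $x$. Rectangularity says that every profile can be combined with every possible distribution of $X$.

An adversary has no use for most profiles. The agent has the same actions and the same loss function whatever she observes, so the least favorable conditional distributions all maximize one concave function. This leads to a geometric condition on profiles, which we call being *ordered*.

Our main result, Theorem 3.5, characterizes both forms of time consistency by conditions at the ordered profiles. The conditions are sufficient for any number of actions, and GH's theorem follows in a few lines. They are necessary whenever there are more actions than observations. For weak time consistency, this bound on the number of actions is optimal to within one.

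The gain over rectangularity can be large. With $n$ observations, a time-consistent set can occupy a fraction $1/n!$ of the smallest rectangular set containing it.

**1.2 Dynamic Consistency** Dynamic consistency constrains the agent's ranking of all rules, not just her optimal ones. We show that it does not follow even from time consistency for all loss functions. This refutes GH's conjecture and corrects one direction of their Proposition 4.7(e).

**1.3 Complexity and Calibration** Both forms of time consistency are coNP-hard to decide. This holds even with two actions, and even if $\mathcal P$ is a rectangular set cut by one linear inequality. On the other hand, GH's theorem on sharp calibration extends well beyond rectangular sets. It needs only a small family of ordered profiles.

Section 2 fixes notation and Section 3 gives the characterization. Section 4 works out special cases and treats dynamic consistency. Sections 5 and 6 concern complexity and calibration, and Section 7 discusses related work. Proofs not given in the text are in the appendix.

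## 2. Notation and Definitions

The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, and $n=|\mathcal X|$. We write $\Delta(S)$ for the distributions on $S$, $e_x$ for a standard basis vector, and $|\cdot|$ for the Euclidean norm of a vector. The set $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty and closed. We discard observations that have probability zero under all its members.

Passing to the convex hull changes no worst-case expected loss, before or after conditioning. *We therefore assume that $\mathcal P$ is convex.* Our results on consistency apply to any closed set through its convex hull.

**2.1 Profiles** Let $\mathcal P_{\mathcal X}$ be the set of $\mathcal X$-marginals of members of $\mathcal P$. Let $K_x\subseteq\Delta(\mathcal Y)$ be the closure of
$$\{\Pr(Y=\cdot\mid X=x):\Pr\in\mathcal P,\ \Pr(X=x)>0\}.$$
This set is compact and convex. A *profile* is an element $q=(q_x)$ of $\prod_xK_x$.

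For $m\in\Delta(\mathcal X)$, let $m\otimes q$ be the distribution $(x,y)\mapsto m_xq_x(y)$. For vectors $w\in\mathbb R^{\mathcal X}$ and $r\in\mathbb R^{\mathcal Y}$, let $w\otimes r$ be the array $(x,y)\mapsto w_xr(y)$. Put
$$M(q)=\{m\in\Delta(\mathcal X):m\otimes q\in\mathcal P\}.$$
This set is compact and convex, and may be empty.

The set $\mathcal P$ is *rectangular* if $M(q)=\mathcal P_{\mathcal X}$ for every profile $q$. Since $m\otimes q$ is affine in $m$ and in each $q_x$ separately, the convex hull of a closed set that is rectangular in GH's sense has this property. The set $\mathcal P$ is *conservative* if all members of $\mathcal P_{\mathcal X}$ are strictly positive.

**2.2 Decision Problems** A *decision setting* is a tuple $(\mathcal X,\mathcal Y,\mathcal A,\mathcal P)$, where $\mathcal A$ is a finite set of at least two actions. Adding a loss function $L:\mathcal Y\times\mathcal A\to\mathbb R$ gives a *decision problem*.

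Actions may be randomized, so all that matters is the *loss polytope*
$$C=\operatorname{conv}\{L(\cdot,a):a\in\mathcal A\}\subseteq\mathbb R^{\mathcal Y}.$$
Every polytope with at most $|\mathcal A|$ vertices arises in this way. We identify a decision rule with its array of losses $f=(f_x)\in C^{\mathcal X}$, and define
$$\rho(f)=\max_{\Pr\in\mathcal P}\ \Pr\cdot f,\qquad h_x(c)=\max_{r\in K_x}\ r\cdot c .$$
A rule $f$ is *a priori optimal* if it minimizes $\rho$ over $C^{\mathcal X}$. It is *a posteriori optimal* if each $f_x$ minimizes $h_x$ over $C$.

**2.3 Time and Dynamic Consistency** A problem is *weakly time consistent* if all a posteriori optimal rules are a priori optimal. It is *time consistent* if the two classes coincide. It is *dynamically consistent* if $h_x(f_x)\le h_x(g_x)$ for all $x$ implies $\rho(f)\le\rho(g)$, and the same holds with all inequalities strict.

A setting has one of these properties if every problem based on it does. We say that $\mathcal P$ has the property if its setting does for every $\mathcal A$.

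## 3. A Characterization of Time Consistency

We begin with the profiles that matter.

**Definition 3.1:** A profile $q$ is *ordered* if $\mathcal X$ has an enumeration $x_1,\dots,x_n$ such that
$$K_{x_j}\cap\operatorname{conv}\{q_{x_1},\dots,q_{x_j}\}=\{q_{x_j}\}\qquad(j=1,\dots,n).\qquad∎$$

Think of the enumeration as listing the adversary's choices from hardest to easiest for the agent. A mixture of the first $j$ choices is at least as hard as the $j$th. The definition says that no other such mixture was available at $x_j$.

**Example 3.2:** For $t\in\Delta(\mathcal Y)$, let $q(t)_x$ be the point of $K_x$ nearest to $t$. The profile $q(t)$ is ordered. Indeed, list the observations by increasing distance of $K_x$ from $t$. The first $j$ points then lie in a ball about $t$ that meets $K_{x_j}$ only at $q(t)_{x_j}$.

If $\mathcal Y=\{0,1\}$, we identify a distribution with the probability of $1$, so each $K_x$ is an interval. In this case there are no other ordered profiles: with $t=q_{x_1}$, Definition 3.1 forces each $q_x$ to be the point of $K_x$ nearest to $t$. ∎

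Given a profile $q$, consider two kinds of changes to a joint distribution.

- A *shift* is an array $e_x\otimes(r-q_x)$ with $r\in K_x$. It moves the conditional distribution at $x$ toward $r$.
- A *transfer* is an array $(e_x-e_z)\otimes q_x$ with $x,z\in\mathcal X$. It moves mass that is distributed as $q_x$ from observation $z$ to observation $x$.

Let $T_q$ be the closed convex cone generated by the shifts and transfers.

**Definition 3.3:** $\mathcal P$ is *order-rectangular* if, for every ordered profile $q$ and every $\Pr\in\mathcal P$, there is $m\in M(q)$ with $\Pr-m\otimes q\in T_q$. ∎

In particular, each ordered profile must occur in some member of $\mathcal P$.

Full time consistency needs a second condition. To read it, let a pair $(\mu,w)\in\mathbb R^{\mathcal X\times\mathcal Y}\times\mathbb R^{\mathcal X}$ stand for the linear inequality $\mu\cdot f\le w\cdot v$ in unknowns $f$ and $v$. The condition says that a bound on total loss can be split into one bound for each observation.

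**Definition 3.4:** For a profile $q$ and $m\in M(q)$, let $G_{q,m}$ be the closed convex cone generated by

1. $(\Pr,m)$, for $\Pr\in\mathcal P$;
2. $-(e_x\otimes q_z,\ e_z)$, for $x,z\in\mathcal X$;
3. $(0,\ e_x-\lambda)$, for $x\in\mathcal X$ and $\lambda\in\Delta(\mathcal X)$ with $\sum_z\lambda_zq_z\in K_x$.

$\mathcal P$ is *tight* if $(e_x\otimes r,e_x)\in G_{q,m}$ for all ordered $q$, all $m\in M(q)$, all $x$, and all $r\in K_x$. ∎

**Theorem 3.5:** *Let $DS=(\mathcal X,\mathcal Y,\mathcal A,\mathcal P)$ be a decision setting with $|\mathcal A|>|\mathcal X|$.*

(a) *$DS$ is weakly time consistent if and only if $\mathcal P$ is order-rectangular.*

(b) *$DS$ is time consistent if and only if $\mathcal P$ is order-rectangular and tight.*

*The "if" directions hold for every $\mathcal A$.*

GH's Theorem 4.4 is a special case. Suppose that $\mathcal P$ is rectangular and $\Pr=m\otimes p\in\mathcal P$. For any profile $q$, we have $m\in M(q)$, and $\Pr-m\otimes q$ is a nonnegative combination of shifts. So $\mathcal P$ is order-rectangular.

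Suppose that $\mathcal P$ is also conservative. Given $m\in M(q)$ and $r\in K_x$, obtain $\Pr\in\mathcal P$ from $m\otimes q$ by replacing $q_x$ with $r$. Then
$$(\Pr,m)-\sum_{z\ne x}m_z(e_z\otimes q_z,e_z)=m_x(e_x\otimes r,e_x).$$
Since $m_x>0$, the set $\mathcal P$ is tight.

One might hope to replace Definition 3.3 by the simpler requirement that $M(q)=\mathcal P_{\mathcal X}$ for ordered $q$. That requirement is sufficient, but it is not necessary.

**Example 3.6:** Let $\mathcal X=\{1,2\}$ and $\mathcal Y=\{0,1\}$. Take $\Pr(2,0)=0$ throughout, and write $\Pr$ as $(\Pr(1,0),\Pr(1,1),\Pr(2,1))$. Let $\mathcal P$ be the convex hull of
$$\mathrm{Pr}_1=(\tfrac12,0,\tfrac12),\qquad \mathrm{Pr}_2=(\tfrac14,\tfrac14,\tfrac12),\qquad \mathrm{Pr}_3=(\tfrac14,0,\tfrac34).$$
Then $K_1=[0,\frac12]$ and $K_2=\{1\}$, and $m=(\frac12,\frac12)$ belongs to every $M(q)$. Both $\Pr_1-m\otimes q$ and $\Pr_2-m\otimes q$ are half a shift, and $\Pr_3-\Pr_2$ is a quarter of a transfer. Hence $\mathcal P$ is order-rectangular. But the ordered profile $q=(\frac12,1)$ has $M(q)=\{m\}\ne\mathcal P_{\mathcal X}$. ∎

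The bound on the number of actions in part (a) cannot be lowered by more than one.

**Proposition 3.7:** *For each $n\ge3$, there is a weakly time-consistent setting with $n$ observations and $n-1$ actions whose set $\mathcal P$ is not order-rectangular.*

## 4. Known Marginals, Binary Outcomes, and Dynamic Consistency

Say that $\mathcal P$ has *known marginal* $m$ if $\mathcal P_{\mathcal X}=\{m\}$. Then $m$ is strictly positive, and we may regard $\mathcal P$ as a set of profiles.

**Corollary 4.1:** *Suppose that $\mathcal P$ has known marginal $m$.*

(a) *$\mathcal P$ is weakly time consistent if and only if it contains every ordered profile.*

(b) *$\mathcal P$ is time consistent if and only if, in addition, at each ordered $q$ every shift lies in the closed convex cone generated by $\mathcal P-m\otimes q$ and the transfers.*

By Example 3.2, every point of every $K_x$ occurs in an ordered profile. So for given sets $K_x$ and a known marginal, there is a *smallest* weakly time-consistent set, namely the closed convex hull of the ordered profiles. The rectangular set $\prod_xK_x$ is the largest, and every closed convex set between the two is weakly time consistent.

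For binary outcomes, weak time consistency reduces to at most $2n$ membership tests.

**Corollary 4.2:** *Suppose that $\mathcal Y=\{0,1\}$ and that $\mathcal P\subseteq[0,1]^{\mathcal X}$ has a known marginal.*

(a) *$\mathcal P$ is weakly time consistent if and only if $q(t)\in\mathcal P$ for every endpoint $t$ of every interval $K_x$.*

(b) *$\mathcal P$ is time consistent if and only if, in addition, for all $x$ and all $r,t\in K_x$, the vector $(r-t)e_x$ lies in the closed convex cone generated by $\mathcal P-q(t)$.*

**Example 4.3:** Let $K_x=[a_x,b_x]$, where $a_1<b_1<a_2<\dots<a_n<b_n$, and put $u_x=(q_x-a_x)/(b_x-a_x)$. Let $X$ be uniform and
$$\mathcal P=\{q:1\ge u_1\ge\dots\ge u_n\ge0\}.$$
This set contains every $q(t)$, and $q(r)-q(t)=(r-t)e_x$ for $r,t\in K_x$. So $\mathcal P$ is time consistent. It has only $n+1$ of the $2^n$ vertices of $\prod_xK_x$, and a fraction $1/n!$ of its volume. ∎

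After their Proposition 4.7, GH conjecture that a setting is weakly time consistent if and only if it is dynamically consistent. The next example refutes this for every number of actions.

**Example 4.4:** Let $\mathcal X=\mathcal Y=\{0,1\}$, let $X$ be uniform, and let $\mathcal P=\{(t,t):t\in[0,1]\}$. This is the convex hull of the set in GH's Example 4.6. It is weakly time consistent by Corollary 4.2.

Let the agent predict $Y$ under $0/1$ loss, duplicating actions if more than two are required. The rules "predict $0$" and "predict $X$" both have worst-case loss $1$ after either observation. Their a priori worst-case losses are $1$ and $1/2$. So dynamic consistency fails.

With three or more actions, even time consistency is not enough. Take Example 4.3 with $K_1=[0,\frac13]$ and $K_2=[\frac23,1]$. Use $0/1$ loss, and add the option of abstaining at cost $9/10$. The rule that predicts $1$ at $x=1$ and $0$ at $x=2$ has worst-case loss $1$ after either observation. Its a priori worst-case loss is
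$$\max_{q\in\mathcal P}\tfrac12(1-q_1+q_2)=\tfrac56.$$
Always abstaining is thus strictly better after every observation, and strictly worse beforehand. ∎

The example also contradicts the "if" direction of GH's Proposition 4.7(e), which asserts the equivalence when $\mathcal A$ may vary. The argument given there adds an action in order to make a given rule a posteriori optimal, but adding an action cannot make a suboptimal rule optimal.

Rectangularity does become necessary when the outcome determines the observation.

**Corollary 4.5:** *If the sets $K_x$ are supported on pairwise disjoint subsets of $\mathcal Y$, then $\mathcal P$ is weakly time consistent if and only if it is rectangular.*

## 5. The Complexity of Time Consistency

Suppose that $\mathcal P$ has a known marginal and is given by rational inequalities $\sum_xw_x\cdot q_x\le b$. Rectangularity can then be tested in polynomial time by linear programming: for each inequality, check that $\sum_x\max_{q\in\mathcal P}w_x\cdot q_x\le b$. Unless P = NP, no exact characterization of time consistency can be tested so easily.

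**Theorem 5.1:** *For each fixed $|\mathcal A|\ge2$, it is coNP-hard to decide whether a setting is time consistent, and coNP-hard to decide whether it is weakly time consistent. This holds even if $X$ is uniform and $\mathcal P$ is a product of line segments intersected with one halfspace.*

## 6. Calibration

For a fixed $\mathcal P$, an update rule announces a nonempty set $J_x\subseteq\Delta(\mathcal Y)$ after each observation $x$. For nonempty $S\subseteq\mathcal X$, let $(\mathcal P\mid S)_{\mathcal Y}$ be the set of distributions of $Y$ obtained by conditioning members of $\mathcal P$ on $X\in S$. Standard conditioning announces $(\mathcal P\mid\{x\})_{\mathcal Y}$.

Following GH, a rule is *calibrated* if
$$(\mathcal P\mid\{z:J_z=J_x\})_{\mathcal Y}=J_x\quad\text{for all }x.$$
It is *sharply calibrated* if, in addition, no calibrated rule announces sets $J'_x\subseteq J_x$ with at least one inclusion strict. GH's Theorem 6.12 says that conditioning a convex rectangular set is sharply calibrated. In fact, only the profiles of Example 3.2 are needed.

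**Theorem 6.1:** *If $M(q(t))$ contains a strictly positive vector for every $t\in\Delta(\mathcal Y)$, then standard conditioning is sharply calibrated relative to $\mathcal P$.*

Convex rectangular sets satisfy this hypothesis. By Theorem 3.5, so do all convex, conservative, weakly time-consistent sets. For convex conservative sets, then, sharp calibration is a consequence of weak time consistency.

## 7. Discussion and Related Work

The closest earlier results are GH's Theorems 4.4 and 6.12, which Theorems 3.5 and 6.1 contain.

Several other results connect rectangularity with consistency of the *evaluation of all plans*. Epstein and Schneider (2003) do this for preferences, Shapiro (2016) for stochastic programs, and Grand-Clément, Si, and Wang (2024) for robust Markov decision processes. Here only optimal rules must be consistent, and the loss cannot depend directly on the observation. Example 4.4 and Corollary 4.5 show that both differences matter. Xin and Goldberg (2013) do study optimal policies, but for particular inventory models.

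More recently, Lim (2026) characterized a different weakening of dynamic consistency, in which rules are compared only with constant rules. His setting has a fixed likelihood and a known distribution of the data. Lim and Park (2026) obtain consistency by changing the a priori criterion, and Hanany and Klibanoff (2007) by changing the update rule. We keep both fixed and determine the sets for which they agree.

Two ideas that we use come from elsewhere. The duality between minimax decisions and maximum generalized entropy is developed by Grünwald and Dawid (2004), and was applied to updating by van Ommen, Koolen, Feenstra, and Grünwald (2016). Definition 3.1 is a revealed-preference condition in the tradition of Afriat (1967), with the sets $K_x$ as budget sets. For related tests of convex preference, see Cherchye, Demuynck, and De Rock (2014) and Quah and Tang (2026). Our contribution is to show that such a condition governs time consistency.

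Some questions remain. We have not characterized the consistent settings with $|\mathcal A|\le|\mathcal X|$, and we do not know whether Theorem 3.5 holds when $|\mathcal A|=|\mathcal X|$. We also do not know whether the problems of Section 5 lie in coNP for general polytopes.

## Appendix A. Proofs

For a continuous concave function $H$ on $\Delta(\mathcal Y)$, let
$$V(H)=\max\Big\{\sum_xm_xH(p_x):\ p\text{ a profile},\ m\in M(p)\Big\}.$$
The maximum exists by compactness, and $|V(H)-V(G)|\le\sup|H-G|$. A profile $q$ *maximizes* $H$ if each $q_x$ maximizes $H$ on $K_x$.

For a polytope $C$, put $H_C(r)=\min_{c\in C}r\cdot c$ and $v_x(C)=\max_{K_x}H_C$. The minimax theorem for bilinear functions on compact convex sets gives two facts.

**(F1)** $\min_Ch_x=v_x(C)$. If $f$ is a posteriori optimal and $q$ maximizes $H_C$, then $h_x(f_x)=q_x\cdot f_x=H_C(q_x)$.

**(F2)** $\min_{C^{\mathcal X}}\rho=V(H_C)$. If $f$ is a priori optimal and $(m,p)$ attains $V(H_C)$, then $\rho(f)=(m\otimes p)\cdot f$, and $p_x\cdot f_x=H_C(p_x)$ whenever $m_x>0$.

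Note also that an array $f$ has nonpositive inner product with all of $T_q$ exactly when
$$r\cdot f_x\ \le\ q_x\cdot f_x\ \le\ q_x\cdot f_z\qquad\text{for all }x,z\in\mathcal X\text{ and }r\in K_x.\tag{1}$$

The proof of Theorem 3.5 uses three lemmas.

**Lemma A.1:** *Every continuous concave $H$ is maximized by an ordered profile.*

**Proof:** Let $q_x$ be the unique point of least norm among the maximizers of $H$ on $K_x$. List $\mathcal X$ by decreasing $H(q_x)$, breaking ties by increasing $|q_x|$. If a convex combination $r=\sum_{i\le j}\lambda_iq_{x_i}$ lies in $K_{x_j}$, then
$$H(q_{x_j})\ge H(r)\ge\sum_{i\le j}\lambda_iH(q_{x_i})\ge H(q_{x_j}).$$
So $r$ maximizes $H$ on $K_{x_j}$, and $\lambda_i>0$ only if $H(q_{x_i})=H(q_{x_j})$. The tie-breaking rule gives $|r|\le|q_{x_j}|$. Hence $r=q_{x_j}$. ∎

Call a rule *doubly optimal* if it is both a priori and a posteriori optimal.

**Lemma A.2:** *If every polytope with at most $n+1$ vertices has a doubly optimal rule, then every polytope does.*

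**Proof:** The a priori optimal rules for $C$ form a compact set. Choose one, $f$, that minimizes $\sum_zh_z(f_z)$. Suppose that $h_x(c)<h_x(f_x)$ for some $x$ and some $c\in C$. Let $g$ be doubly optimal for $\operatorname{conv}(\{f_z:z\in\mathcal X\}\cup\{c\})$.

Then $\rho(g)\le\rho(f)$, so $g$ is a priori optimal for $C$. Also $h_z(g_z)\le h_z(f_z)$ for all $z$, strictly for $z=x$. This contradicts the choice of $f$. So $f$ is doubly optimal. ∎

The next lemma is the main step. It forces the ordered profiles to occur in $\mathcal P$.

**Lemma A.3:** *Suppose that every polytope has a doubly optimal rule. If $H$ is continuous and concave, and $q$ is an ordered profile maximizing $H$, then $V(H)=\sum_xm_xH(q_x)$ for some $m\in M(q)$.*

**Proof:** Suppose first that $H$ is strictly concave, so that $q$ is its only maximizing profile. The function $H$ is the infimum of its affine majorants. By compactness, there are therefore polytopes $C_k$ such that $H_k=H_{C_k}$ converges uniformly to $H$.

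Let $f^k$ be doubly optimal for $C_k$, let $q^k$ maximize $H_k$, and let $(m^k,p^k)$ attain $V(H_k)$. Pass to a subsequence along which $q^k$, $m^k$, and $p^k$ converge. The limit of $q^k$ maximizes $H$, so it is $q$. The limit $(m,p)$ of $(m^k,p^k)$ attains $V(H)$.

Fix $x$ with $m_x>0$. For large $k$, (F1) and (F2) show that the affine majorant $r\mapsto r\cdot f^k_x$ of $H_k$ agrees with $H_k$ at both $q_x^k$ and $p_x^k$. Hence
$$H_k\big(\tfrac12p_x^k+\tfrac12q_x^k\big)\le\tfrac12H_k(p_x^k)+\tfrac12H_k(q_x^k).$$
Taking limits and using strict concavity gives $p_x=q_x$. Thus $m\otimes q=m\otimes p$, which proves the strictly concave case.

For general $H$, take an enumeration as in Definition 3.1. Define
$$D_0(r)=|r|^2,\qquad D_j(r)=\operatorname{dist}\big(r,\operatorname{conv}\{q_{x_1},\dots,q_{x_j}\}\big)\quad(1\le j\le n).$$
These functions are convex and take values in $[0,2]$ on $\Delta(\mathcal Y)$. For $0<\theta<1$, the function
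$$H^\theta=H-\sum_{j=0}^n\theta^{\,n+1-j}D_j$$
is strictly concave, and it tends uniformly to $H$ as $\theta\to0$.

We claim that its maximizing profile $q^\theta$ tends to $q$. Fix $\varepsilon>0$. By Definition 3.1 and compactness, there is $\gamma>0$ such that $D_j(r)\ge\gamma$ whenever $j\ge1$, $r\in K_{x_j}$, and $|r-q_{x_j}|\ge\varepsilon$. For such $r$, we have $H(q_{x_j})\ge H(r)$. Also $D_i(q_{x_j})=0$ for $i\ge j$. Therefore
$$H^\theta(q_{x_j})-H^\theta(r)\ge\theta^{\,n+1-j}(\gamma-2n\theta),$$
which is positive for small $\theta$. This proves the claim.

By the first case, $V(H^\theta)=\sum_xm^\theta_xH^\theta(q^\theta_x)$ for some $m^\theta\in M(q^\theta)$. Since $\mathcal P$ is closed, any limit point of $m^\theta$ as $\theta\to0$ has the required properties. ∎

**Theorem 3.5(a):** *Order-rectangularity implies weak time consistency, and the converse holds if $|\mathcal A|>n$.*

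**Proof:** Suppose that $\mathcal P$ is order-rectangular. Fix a polytope $C$ and an a posteriori optimal rule $f$. Let $q$ be an ordered profile maximizing $H_C$, which exists by Lemma A.1. By (F1), $f$ satisfies (1). Let $\Pr$ attain $\rho(f)$, and choose $m\in M(q)$ with $\Pr-m\otimes q\in T_q$. Then
$$V(H_C)\le\rho(f)=\Pr\cdot f\le(m\otimes q)\cdot f=m\cdot v(C)\le V(H_C).\tag{2}$$
Equality holds throughout, so $f$ is a priori optimal.

Conversely, suppose that a setting with $|\mathcal A|>n$ is weakly time consistent. A posteriori optimal rules always exist, so Lemmas A.2 and A.3 apply. Fix an ordered $q$. Lemma A.3 with $H=0$ shows that $M(q)\ne\emptyset$. Hence
$$B=\{m\otimes q:m\in M(q)\}+T_q$$
is nonempty, closed, and convex.

Suppose that some $\Pr\in\mathcal P$ lies outside $B$. By separation, there is an array $f$ with $\Pr\cdot f>\sup_{\mu\in B}\mu\cdot f$. The supremum is finite, so $f$ satisfies (1), and
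$$\rho(f)>\max_{m\in M(q)}(m\otimes q)\cdot f.\tag{3}$$

Let $C=\operatorname{conv}\{f_x:x\in\mathcal X\}$. By (1), $h_x(f_x)=q_x\cdot f_x=H_C(q_x)$. So $f$ is a posteriori optimal for $C$, and $q$ maximizes $H_C$. Weak time consistency gives $\rho(f)=V(H_C)$. Lemma A.3 gives $V(H_C)=(m\otimes q)\cdot f$ for some $m\in M(q)$. This contradicts (3). ∎

**Theorem 3.5(b):** *Order-rectangularity and tightness imply time consistency, and the converse holds if $|\mathcal A|>n$.*

**Proof:** By the bipolar theorem, tightness is equivalent to the following statement. For every ordered $q$ and $m\in M(q)$, each solution $(f,v)$ of
$$\rho(f)\le m\cdot v,\tag{4}$$
$$q_z\cdot f_x\ge v_z\quad\text{for all }x,z,\tag{5}$$
$$\lambda\cdot v\le v_x\quad\text{whenever }\lambda\in\Delta(\mathcal X)\text{ and }\textstyle\sum_z\lambda_zq_z\in K_x\tag{6}$$
satisfies $h_x(f_x)\le v_x$ for all $x$.

Suppose that $\mathcal P$ is order-rectangular and tight, and let $f$ be a priori optimal for $C$. Take $v=v(C)$, an ordered $q$ maximizing $H_C$, and $m\in M(q)$ with $m\cdot v=V(H_C)$, as provided by (2). Then (4) holds by optimality. Inequality (5) holds because $f_x\in C$. Inequality (6) holds because
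$$\lambda\cdot v\le H_C\Big(\sum_z\lambda_zq_z\Big)\le v_x.$$
Thus $h_x(f_x)\le v_x(C)$ for all $x$, and $f$ is a posteriori optimal. Together with part (a), this proves time consistency.

Conversely, suppose that a setting with $|\mathcal A|>n$ is time consistent. By part (a), $\mathcal P$ is order-rectangular. Fix an ordered $q$, a marginal $m\in M(q)$, a solution $(f,v)$ of (4)–(6), an observation $x$, and $\varepsilon>0$.

By (6), the compact convex set $\operatorname{conv}\{(q_z,v_z):z\in\mathcal X\}$ is disjoint from the closed convex set $K_x\times[v_x+\varepsilon,\infty)$. Strict separation gives $u\in\mathbb R^{\mathcal Y}$, $\alpha\ge0$, and $\beta\in\mathbb R$ such that
$$u\cdot q_z+\alpha v_z<\beta<u\cdot r+\alpha(v_x+\varepsilon)\qquad(z\in\mathcal X,\ r\in K_x).$$
By compactness, these inequalities survive a small increase in $\alpha$, so we may assume $\alpha>0$. The vector $c=(\beta\mathbf 1-u)/\alpha$ then satisfies $q_z\cdot c>v_z$ for all $z$, and $h_x(c)<v_x+\varepsilon$.

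Let $C=\operatorname{conv}(\{f_z:z\in\mathcal X\}\cup\{c\})$, which has at most $n+1$ vertices. By (4) and (5), every rule $g\in C^{\mathcal X}$ satisfies
$$\rho(g)\ge(m\otimes q)\cdot g\ge m\cdot v\ge\rho(f).$$
So $f$ is a priori optimal, and hence a posteriori optimal. Therefore $h_x(f_x)\le h_x(c)<v_x+\varepsilon$. Letting $\varepsilon\to0$ proves tightness. ∎

**Proposition 3.7:** *With $n-1$ actions, weak time consistency does not imply order-rectangularity.*

**Proof:** Let $|\mathcal Y|=n+1$. Choose affine coordinates in $\mathbb R^n$ in which $\Delta(\mathcal Y)$ contains the ball of radius $2$ about $0$. Norms in this proof refer to these coordinates. Let $m$ be uniform, let $K_x=\{r:|r+e_x|\le1\}$, and let
$$\mathcal P=\Big\{m\otimes q:\ q\in\prod_xK_x,\ \ \sum_xe_x\cdot q_x\le-\frac1{8n^2}\Big\}.$$
Each $r\in K_x$ satisfies $e_x\cdot r\le-|r|^2/2\le0$. Putting the other conditionals at the centers of their balls shows that every $r\in K_x$ occurs in $\mathcal P$. The zero profile is ordered but does not occur, so $\mathcal P$ is not order-rectangular.

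Now let $C$ be generated by $n-1$ actions. Some unit vector $w$ is orthogonal to the gradients of all their expected losses, so $H_C$ is constant in direction $w$. We show that $\mathcal P$ contains a profile maximizing $H_C$.

Let $q$ be a maximizing profile outside $\mathcal P$. Then $|q_x|<1/(2n)$ for every $x$. Choose $x$ with $w_x^2\ge1/n$, and replace $q_x$ by
$$r=q_x-\big((q_x+e_x)\cdot w\big)w.$$
We have $r\in K_x$, $H_C(r)=H_C(q_x)$, and $e_x\cdot r\le|q_x|-w_x^2\le-1/(2n)$. So the new profile maximizes $H_C$ and lies in $\mathcal P$.

It follows that $V(H_C)=m\cdot v(C)$. Every a posteriori optimal $f$ has $\rho(f)\le m\cdot v(C)$, so it is a priori optimal. ∎

**Corollary 4.1** *(known marginal).*

**Proof:** If $m\otimes q\in\mathcal P$, then every member of $\mathcal P-m\otimes q$ is a nonnegative combination of shifts. So order-rectangularity says exactly that $\mathcal P$ contains the ordered profiles. This proves (a).

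For (b), we may assume (a)'s condition. Then $V(H_C)=m\cdot v(C)$ for every $C$, by (2).

Suppose that the cone condition holds. Let $f$ be a priori optimal for $C$, and let $q$ be an ordered profile maximizing $H_C$. Then $(m,q)$ attains $V(H_C)$. By (F2), $f$ is nonpositive on $\mathcal P-m\otimes q$ and on the transfers. It is therefore nonpositive on the shifts. So $h_x(f_x)=q_x\cdot f_x=v_x(C)$, and $f$ is a posteriori optimal.

Conversely, suppose that $\mathcal P$ is time consistent. Let $q$ be ordered, and let the array $f$ be nonpositive on $\mathcal P-m\otimes q$ and on the transfers. For $C=\operatorname{conv}\{f_x:x\in\mathcal X\}$, we have $q_x\cdot f_x=H_C(q_x)$, and
$$\rho(f)=\sum_xm_xH_C(q_x)\le m\cdot v(C)=V(H_C)\le\rho(f).$$
Thus $f$ is a priori optimal and $q_x\cdot f_x=v_x(C)$ for every $x$. Time consistency gives $h_x(f_x)=q_x\cdot f_x$, so $f$ is nonpositive on the shifts. The bipolar theorem yields the cone condition. ∎

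**Corollary 4.2** *(binary outcomes).*

**Proof:** The ordered profiles are the $q(t)$. The map $t\mapsto q(t)$ is affine between consecutive endpoints and constant beyond the outermost ones. So (a) follows from Corollary 4.1(a) and convexity.

For (b), write $f_x(s)$ for the expected loss when $Y=1$ has probability $s$. Suppose that both stated conditions hold. Let $f$ be a priori optimal for $C$, and let $t$ maximize $H_C$ on $[0,1]$. Then $q=q(t)$ maximizes $H_C$, and $(m,q)$ attains $V(H_C)$. By (F2), $f_x(q_x)=v_x(C)$, and $q$ maximizes $\sum_xm_xf_x(p_x)$ over $p\in\mathcal P$.

We check that $f_x(r)\le f_x(q_x)$ for all $r\in K_x$. If $t\in K_x$, this follows from the cone condition. If $t\notin K_x$, it holds because $q_x$ lies between $t$ and $r$, and $f_x(t)\ge H_C(t)\ge f_x(q_x)$. So $f$ is a posteriori optimal.

Conversely, suppose that $\mathcal P$ is time consistent. Fix $q=q(t)$, and let $\sigma\in\mathbb R^{\mathcal X}$ satisfy $\sum_xm_x\sigma_x(p_x-q_x)\le0$ for all $p\in\mathcal P$. For $\Lambda>0$, define affine functions
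$$f_x(s)=\Lambda\big[(s-q_x)^2-(s-t)^2\big]+\sigma_x(s-q_x).$$
The bracket is maximized on $K_x$ at $q_x$, so $f$ is nonpositive on $\mathcal P-m\otimes q$. For large $\Lambda$,
$$f_z(q_x)-f_x(q_x)=\Lambda(q_x-q_z)^2+\sigma_z(q_x-q_z)\ge0,$$
so $f$ is nonpositive on the transfers. By Corollary 4.1(b), it is nonpositive on the shifts. For $r,t\in K_x$, this says that $\sigma_x(r-t)\le0$. Since $m$ is strictly positive, the bipolar theorem gives the cone condition. ∎

**Corollary 4.5** *(disjoint supports).*

**Proof:** Rectangularity is sufficient by Theorem 3.5. For necessity, let the $K_x$ be supported on disjoint sets $\mathcal Y_x$. Every profile $q$ is ordered, since a mixture that gives weight to some $q_z$ with $z\ne x$ cannot lie in $K_x$.

The linear map $\mu\mapsto(\mu(\mathcal X\times\mathcal Y_x))_{x\in\mathcal X}$ vanishes on $T_q$ and sends each member of $\mathcal P$ to its $\mathcal X$-marginal. So the $m$ in Definition 3.3 must be the marginal of $\Pr$. Hence $M(q)=\mathcal P_{\mathcal X}$ for every $q$. ∎

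**Theorem 5.1:** *Both forms of time consistency are coNP-hard to decide, for each fixed $|\mathcal A|\ge2$.*

**Proof:** Given a directed graph without loops and an integer $k\ge2$, it is NP-complete to decide whether the graph has an acyclic set of at least $k$ arcs. This is the feedback arc set problem (Karp, 1972), stated in terms of the arcs that are kept.

Let $\mathcal Y$ be the vertex set, $d=|\mathcal Y|$, and $u$ the uniform distribution on $\mathcal Y$. Let $\mathcal X$ be the arc set, with the uniform marginal $m$. For an arc $x=(i,j)$ and $s_x\in[0,1]$, put
$$q_x=u+s_x(e_j-e_i)/d.$$
Let $\mathcal P$ consist of these profiles subject to $\sum_xs_x\le k-\frac12$. Since $k\ge2$, each $K_x$ is the whole segment.

*Suppose that there is no acyclic set of $k$ arcs.* Let $q$ be ordered. We claim that $\{x:s_x>0\}$ is acyclic. If it contained a cycle $\Gamma$, then $\sum_{z\in\Gamma}(q_z-u)/s_z=0$, so $u\in\operatorname{conv}\{q_z:z\in\Gamma\}$. Let $x$ be the last arc of $\Gamma$ in the enumeration. Then $u\in K_x$ and $u\ne q_x$, contradicting Definition 3.1.

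Hence $\sum_xs_x\le k-1$, and $\mathcal P$ contains $q$ and all profiles sufficiently close to it. Every shift is therefore a positive multiple of a member of $\mathcal P-m\otimes q$. By Corollary 4.1, $\mathcal P$ is time consistent.

*Suppose that there is an acyclic set of $k$ arcs.* Choose distinct numbers $c_i$, for $i\in\mathcal Y$, such that $g_x=c_j-c_i$ is positive for at least $k$ arcs $x=(i,j)$. Call the arcs with $g_x>0$ *forward*, and let $\tau$ be the least positive $g_x$.

Put $\ell(r)=d\,c\cdot(r-u)$, so that $\ell(q_x)=g_xs_x$. Take two actions with expected losses $\ell$ and $2\ell-\tau$, duplicating them if necessary. Let $f$ choose the first on forward arcs and the second elsewhere.

On a forward arc, the worst case for $f$ is $s_x=1$, where the first action is best. On any other arc, the worst case is $s_x=0$, where the second action is best. So $f$ is a posteriori optimal.

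Suppose that $f$ is also a priori optimal. By (F2), some member $s$ of $\mathcal P$ maximizes the expected loss of $f$ and has $f$ as a best response at every arc. The second property gives $g_xs_x\ge\tau$ on forward arcs. In particular, $s_x=1$ on an arc $x$ with $g_x=\tau$. Since the coordinates of $s$ sum to less than $k$, some forward arc $z$ has $s_z<1$, and so $g_z>\tau$. Decreasing $s_x$ and increasing $s_z$ by the same small amount stays in $\mathcal P$ and increases the expected loss of $f$. This is a contradiction, so the setting is not weakly time consistent. ∎

**Theorem 6.1:** *If every $M(q(t))$ contains a strictly positive vector, then standard conditioning is sharply calibrated.*

**Proof:** We adapt the nearest-point argument in GH's proof of their Theorem 6.12. If $t\in K_x$, then $q(t)_x=t$. The hypothesis therefore implies that conditioning on $x$ announces exactly $K_x$.

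We claim that if $J=(\mathcal P\mid S)_{\mathcal Y}$ is contained in $K_z$ for every $z\in S$, then it equals $K_z$ for every $z\in S$. Fix $x\in S$ and $t\in K_x$, and let $\beta=\operatorname{dist}(t,J)$. Then $|q(t)_z-t|\le\beta$ for $z\in S$, and $q(t)_x=t$. Take a strictly positive $m\in M(q(t))$. The point
$$r=\sum_{z\in S}\frac{m_z}{m(S)}\,q(t)_z$$
belongs to $J$, and
$$\beta\le|r-t|\le\Big(1-\frac{m_x}{m(S)}\Big)\beta.$$
Hence $\beta=0$ and $t=r\in J$, proving the claim.

For $S=\{z:K_z=K_x\}$, convexity gives $(\mathcal P\mid S)_{\mathcal Y}\subseteq K_x$. The claim gives equality, so conditioning is calibrated.

Finally, suppose that a calibrated rule announces sets $J_z\subseteq K_z$. For $S=\{z:J_z=J_x\}$, we have $(\mathcal P\mid S)_{\mathcal Y}=J_z\subseteq K_z$ for all $z\in S$. The claim gives $J_x=K_x$. So no calibrated rule is strictly narrower than conditioning. ∎
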